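# Does the Free Lunch Survive in Games? Reversal Theorems for No-Regret Learning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelraouf and Shamma showed that anticipatory replicator dynamics earns at least as much as standard replicator dynamics (RD) on every payoff signal. They asked whether such a "free lunch" persists in games against opponents whose learning dynamics are known. We answer this question for deterministic continuous-time rules with Lipschitz dependence on past payoffs.

First, every finite game has an approximate mirror. After adding $O(\varepsilon^{-2})$ players, who may use arbitrary no-regret rules, every learner that responds only to payoff differences earns the negative of its former average reward, up to a normalized long-run error $\varepsilon$. Hence, when the number of players is unrestricted, no such learner has a free lunch over another, whatever no-regret dynamics the opponents use. Against predictive RD opponents, the same conclusion holds for all learners.

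Second, one RD opponent suffices if its number of actions and the payoff magnitudes are unrestricted. A finite-regret rule and any other no-regret rule can be given arbitrary long-run rewards, to any accuracy, on an open set of bimatrix games.

Finally, a free lunch does exist for a learner that uses payoff levels against no-regret opponents that restart on a known schedule.

## I. Introduction

An agent that learns online must choose a learning algorithm, often knowing that the other agents will learn too. The usual requirement is no regret: in the long run, the agent should do as well as every fixed action [2]. Many algorithms meet this requirement. In continuous time, replicator dynamics (RD) even has bounded regret [3], a property connected to passivity in [4].

Abdelraouf and Shamma [1] proposed comparing such algorithms directly by their rewards. They showed that anticipatory RD [5] collects at least the reward of RD on every payoff signal and at every horizon. That comparison feeds both rules the same signal. In a game, a change of rule also changes what the opponents do. The paper closes by asking whether an agent that knows its opponents' dynamics can gain, across general games, by choosing a particular no-regret algorithm. Subsequent work on these higher-order dynamics has studied convergence and stabilization [6], [7].

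The strategic literature gives some reason to expect a positive answer. A player who knows the game can exploit a no-regret opponent [8]–[10]. Against an opponent that best-responds to the learner's whole algorithm, follow-the-regularized-leader (FTRL) can be Pareto-dominated, whereas no-swap-regret algorithms cannot [11]. Against learning opponents, however, stronger regret guarantees give lower rewards in many games [12].

Classical no-free-lunch results do not decide the matter. They range over all objective functions [13], or over all computable environments [14], including environments written to recognize and reward one particular policy. Here the environment is a fixed payoff table, played by opponents whose rules we do not choose. The contributions are as follows.

- We construct an approximate **mirror** of every finite game by adding two-action players. The construction works simultaneously for all learners that respond only to payoff differences and for all no-regret rules of the added players. Consequently, the supremal normalized gain of one such learner over another equals its supremal normalized loss. This covers every dynamics of [1] without direct feedthrough (Section IV).
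- For opponents using predictive RD with stable predictors, we remove the restriction to payoff differences. Two added players turn any long-run advantage into a loss of almost the whole payoff range, on an open set of games (Section V).
- Against one RD opponent, finitely many finite-regret rules that are distinguished by a common signal can be ranked in any order by an open set of bimatrix games. Moreover, a finite-regret rule is incomparable with every other no-regret rule. These games may have many opponent actions and large payoffs (Section VI).
- We exhibit a free lunch for a learner that uses payoff levels against restarting opponents. Thus the restrictions in the first two results cannot both be dropped (Section VII).

Several ingredients have precedents. Changing payoffs without changing the dynamics is used to compare fictitious play with equilibrium in [15]. The added players in the mirror play a variant of the minority game [16], and our estimate is in the spirit of deterministic calibration [17]. RD is known to simulate other dynamical systems [18]. Section VI adapts the locking sequences of inductive inference [19], and Section VII uses the test-then-follow idea of [20].

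## II. Preliminaries

### A. Notations

The probability simplex in $\mathbb R^n$ is $\Delta_n$, its vertices are $e_i$, and $\mathbf 1$ is the all-ones vector. We write $\operatorname{lse}(z)=\ln\sum_i e^{z_i}$ and $\sigma=\nabla\operatorname{lse}$. The function $\operatorname{sat}$ clips a real number to $[-1,1]$. Signals are measurable and locally bounded. The *cumulative play* of a strategy trajectory $x$ is
$$X(t)=\int_0^t x(s)\,ds,\qquad \mathbf 1^\top X(t)=t .$$

### B. Learning Rules

A *rule* $L$ maps payoff signals $p:\mathbb R_+\to\mathbb R^n$ to strategy trajectories $x=L[p]$ in $\Delta_n$. Its initialization is part of the rule. Throughout, we require that for every $P,T$ there be a constant $C$ such that
$$\|L[p](t)-L[p'](t)\|_1\le C\int_0^t\|p-p'\|_\infty\,ds,\qquad t\le T, \tag{1}$$
whenever $p,p'$ are bounded by $P$ on $[0,T]$. Rules whose outputs always agree almost everywhere are identified. By (1), distinct rules differ on some continuous signal.

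A rule is *shift-invariant* if $L[p+c\mathbf 1]=L[p]$ for every scalar signal $c(\cdot)$. Such a rule responds only to payoff differences.

*Predictive RD* is the rule
$$\dot z=p,\quad z(0)=0,\qquad m=h*p,\qquad x=\sigma(z+m), \tag{2}$$
where $h$ is the impulse response of a stable, strictly proper, scalar linear system. Standard RD has $h=0$. *Anticipatory RD* has $\dot m=\gamma\lambda p-\lambda m$, with $\gamma,\lambda>0$. *RD with rate $\nu$* is $x=\sigma(\nu z)$.

These rules satisfy (1) and are shift-invariant. So are exponential RD, the Brown–von Neumann–Nash, Smith and target projection dynamics considered in [1], and FTRL with a strongly convex regularizer.

### C. Regret

The regret at horizon $T$ is
$$R_T=\max_{\bar x\in\Delta_n}\int_0^T p^\top(\bar x-x)\,dt .$$
A rule has *no regret* if $\limsup_T R_T/T\le0$ for each bounded signal. No uniform rate is required. It has *finite regret* if a single constant $\alpha$ bounds $R_T$ for all signals and horizons.

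RD earns exactly $\operatorname{lse}(z(T))-\ln n$, so $R_T\le\ln n$. With rate $\nu$, the bound is $(\ln n)/\nu$.

Anticipatory RD earns at least as much [1], and so also has finite regret. For a direct check, put $\theta=\gamma\lambda$, $\tilde z=z-m/\theta$, and
$$V=\frac{\operatorname{lse}(z+m)+\theta\operatorname{lse}(\tilde z)}{1+\theta}.$$
Convexity gives $V\ge\operatorname{lse}(z)$, and monotonicity of $\sigma$ gives
$$\dot V=p^\top x-\frac{\lambda}{1+\theta}\,m^\top\bigl(\sigma(z+m)-\sigma(\tilde z)\bigr)\le p^\top x .$$

### D. Learning in Games

The *learner* is player $0$ and has a fixed number $n\ge2$ of actions. The *opponents' dynamics* specify a rule for each player index $i\ge1$ and each number of actions. They are fixed in advance, so the learner's rule may be designed with full knowledge of them.

A finite game $G$ has payoff functions $u_i$, extended multilinearly to mixed strategies. We put $\|G\|=\max|u_0|$. Each rule receives the expected payoffs of its own actions against the others' current strategies. An *open set of games* is a nonempty open set of payoff tables of one fixed size.

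By (1) and Picard iteration, every game has a unique play. By Grönwall's inequality, perturbing the payoff vectors by $\eta$ changes this play by $O(\eta)$ on bounded time intervals. When the learner uses $L$, its average reward is
$$J_L^G(T)=\frac1T\int_0^T p^\top x\,dt .$$

The regret of player $i$ under a distribution on action profiles is $\max_b\mathbb E[u_i(b,a_{-i})-u_i(a)]$. Let $\mu_T$ be the time average over $[0,T]$ of the product of the players' mixed strategies. Then a player's regret under $\mu_T$ equals its $R_T/T$.

## III. Motivation

Anticipation never hurts on a fixed signal. In a game, it can change which equilibrium is reached.

**Example 1.** Two players each insist or yield. Yielding pays $0$. Insisting pays $1$ if the other yields and $-2$ otherwise. The opponent's payoffs are multiplied by $\beta>0$, and it uses RD.

Let $a,b$ be the log-odds that the learner and the opponent insist. The learner's advantage from insisting is $F(b)$, where $F(b)=1-3/(1+e^{-b})$. This function is decreasing and vanishes at $a^*=-\ln2$.

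*Standard RD.* If the learner uses rate $\nu$, then $\dot a=\nu F(b)$ and $\dot b=\beta F(a)$. Thus $\beta\Phi(a)=\nu\Phi(b)$, where $\Phi(a)=\int_0^aF$ has a positive maximum at $a^*$. If $\nu<\beta$, then $a$ stays a fixed distance above $a^*$. Hence $b\to-\infty$, $a\to\infty$, and the learner's reward tends to $1$. If $\nu>\beta$, the roles are reversed and its reward tends to $0$.

*Anticipatory RD.* Take $\beta=1$ first. In payoff differences, $a=z+m$, $\dot z=F(b)$ and $|m|\le2\gamma$. The variable $v=b-z$ satisfies
$$\dot v=F(a)-F(b)=c(t)(v-m),\qquad c(t)>0 .$$
While $b>a^*$, we have $m<0$ for $t>0$. Hence $v$ is positive and increasing, and $a<b-v$. So $b$ cannot reach $a^*$, where its derivative would be positive.

It follows that $z$ decreases. If $z$ were bounded, then $F(b)$ would be integrable and Lipschitz, forcing $b\to a^*$. But then $a<b-v$ would make $\dot b$ eventually exceed a positive constant. Therefore $z\to-\infty$ and $b\to\infty$.

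The trajectory thus enters the open region $z<a^*-2\gamma-1$, $b>a^*+1$. For every $\beta$, this region is invariant and leads to the learner yielding. By continuous dependence, it is also entered for $\beta$ slightly above $1$.

So for every $\gamma,\lambda>0$ there is a $2\times2$ game in which RD earns $1$ and anticipatory RD earns $0$ in the long run.

This advantage of slow adaptation is known as the Red King effect [21]. It disposes of one candidate and leaves the general question:

*Given the opponents' dynamics, can one rule do at least as well as another in every game, and better in some game?*

**Definition 1 (Strategic dominance).** The rule $L$ *dominates* $L'$ if
$$\liminf_{T\to\infty}\bigl(J_L^G(T)-J_{L'}^G(T)\bigr)\ge0$$
for every finite game $G$. It has a *free lunch* over $L'$ if, in addition, this difference fails to tend to zero in some game.

Dominance at every finite horizon implies this condition. The asymptotic notion in [1] is weaker, and we treat it as well.

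**Definition 2 (Lower-limit dominance).** The rule $L$ *dominates $L'$ in lower limit* if $\liminf_T J_L^G(T)\ge\liminf_T J_{L'}^G(T)$ for every finite game $G$.

## IV. Mirror Games: Comparison Against Arbitrary No-Regret Opponents

A shift-invariant learner ignores any charge that depends only on the other players' actions. We would like to charge it twice its own reward. That reward depends on the learner's action, so the other players must first be made to measure it. All we know about them is that they have no regret.

### A. Measuring a Reward with No-Regret Players

Let $\phi$ be a function on the action profiles of a game, with values in $[-1,1]$. Add $k$ players with actions $a_i\in\{-1,1\}$. Put
$$S=\sum_{i=1}^k a_i,\qquad f(S)=\operatorname{sat}\bigl(S/\sqrt{8k}\bigr),$$
and give added player $i$ the payoff
$$a_i\bigl(\phi-f(S-a_i)\bigr). \tag{3}$$

**Lemma 1.** *If each added player has regret at most $\rho$ under a distribution on the profiles of the enlarged game, then*
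$$|\mathbb E\phi-\mathbb Ef(S)|\le\rho+\sqrt{2/k}.$$

*Proof.* Put $w=\sqrt{8k}$ and fix $b\in\{-1,1\}$. The sum $S-a_i$ does not depend on $a_i$, so
$$\mathbb E\bigl[(b-a_i)(\phi-f(S-a_i))\bigr]\le\rho .$$
Replacing $f(S-a_i)$ by $f(S)$ changes the left side by at most $2/w$. Averaging over $i$ gives
$$b\,\mathbb E[\phi-f(S)]\le\rho+\frac2w+\frac1k\,\mathbb E\bigl[S(\phi-f(S))\bigr].$$
At every profile,
$$S(\phi-f(S))\le|S|\,(1-|f(S)|)\le w/4 .$$
Finally, $2/w+w/(4k)=\sqrt{2/k}$, and both signs $b$ are allowed. ∎

The added players need not converge, and they need not use the same rule.

### B. Reversal of All Performance Comparisons

**Theorem 1 (Mirror theorem).** *Let $G$ be a finite game with $\|G\|>0$, and let $k\ge1$ and $\Lambda>0$. There is a game $G'$ with $k$ additional two-action players and $\|G'\|\le(2+\Lambda)\|G\|$ that has the following property. For all opponents' dynamics in which the added players have no regret, and every shift-invariant rule $L$,*
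$$\limsup_{T\to\infty}\bigl|J_L^{G'}(T)+\Lambda J_L^G(T)\bigr|\le(1+\Lambda)\|G\|\sqrt{2/k}. \tag{4}$$

*Proof.* Add the players (3) with $\phi=u_0/\|G\|$. Leave the original opponents' payoffs unchanged, and give the learner
$$u_0'=u_0-(1+\Lambda)\|G\|\,f(S).$$
The new term shifts the learner's payoff vector by a multiple of $\mathbf 1$. By shift invariance and uniqueness, the original players follow the same trajectories in $G'$ as in $G$. Therefore
$$J_L^{G'}(T)+\Lambda J_L^G(T)=(1+\Lambda)\|G\|\;\mathbb E_{\mu_T}[\phi-f(S)].$$
The added players receive bounded signals, so their regrets under $\mu_T$ have nonpositive upper limit. Lemma 1 gives (4). ∎

With $\Lambda=1$, one game approximately negates the average rewards of all shift-invariant learners at once. To state the consequence, define
$$\Gamma(L,L')=\sup_{G:\,\|G\|>0}\ \limsup_{T\to\infty}\frac{J_L^G(T)-J_{L'}^G(T)}{\|G\|}.$$

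**Corollary 1 (Gains equal losses).** *Suppose all opponents have no regret, and $L,L'$ are shift-invariant. Then*
$$\Gamma(L,L')=\Gamma(L',L),$$
*and neither rule has a free lunch over the other. If $L$ dominates $L'$ only in lower limit, then in every game*
$$\liminf J_{L'}^G\le\liminf J_L^G\le\limsup J_L^G\le\limsup J_{L'}^G. \tag{5}$$
*In particular, $L$ then gains nothing in any game where the average reward of $L'$ converges.*

*Proof.* Constant games show that both values of $\Gamma$ are nonnegative. Suppose $G$ gives $L$ a normalized advantage $g>0$. By (4), for large $k$ the game $G'$ gives $L'$ a normalized advantage of at least
$$\frac{\Lambda g-2(1+\Lambda)\sqrt{2/k}}{2+\Lambda}.$$
Let $k,\Lambda\to\infty$, and then exchange the rules, to obtain the equality.

If $L$ dominates $L'$, then $\Gamma(L',L)=0$. Hence $\Gamma(L,L')=0$, and the reward difference tends to zero in every game.

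For the last inequality in (5), apply lower-limit dominance to $G'$ with $\Lambda=1$, and let $k\to\infty$. ∎

**Remark 1.** Lemma 1 concerns arbitrary distributions. The proof of (4) therefore also applies path by path in discrete time with sampled actions, taking $\mu_T$ to be the empirical distribution of play. It covers all learners that use only payoff differences, such as Hedge, optimistic Hedge and regret matching.

### C. The Number of Added Players

No measuring device based on regret inequalities alone improves on the order $k^{-1/2}$.

**Proposition 1.** *Let $k$ players have arbitrary finite action sets and payoffs $u_i(a,\phi)$, where $\phi\in\{-1,1\}$. Suppose a function $f(a)$ satisfies $|\mathbb E\phi-\mathbb Ef(a)|\le\varepsilon$ under every distribution of $(a,\phi)$ at which no player has positive regret. Then $\varepsilon\ge1/(4\sqrt k)$.*

*Proof.* Such distributions exist: fix $\phi$ and take a Nash equilibrium. Linear programming duality gives weights $\lambda_i^\pm\ge0$ and mixed actions $b_i^\pm$ such that, at every $(a,\phi)$,
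$$\pm(\phi-f(a))\le\varepsilon+\sum_i\lambda_i^\pm\bigl(u_i(b_i^\pm,a_{-i},\phi)-u_i(a,\phi)\bigr). \tag{6}$$

Choose independent variables $\omega_i\in\{0,1\}$ with $\lambda_i^+\Pr(\omega_i=0)=\lambda_i^-\Pr(\omega_i=1)$. Given these, draw the $a_i$ independently, from $b_i^+$ if $\omega_i=1$ and from $b_i^-$ otherwise.

The sum $W=\sum_i\omega_i$ has variance at most $k/4$. By Chebyshev's inequality, at most $3\sqrt k$ integers carry probability at least $3/4$. So some integer $s$ has $\Pr(W=s)\ge1/(4\sqrt k)$.

Let $\chi(j)=1$ for $j>s$ and $\chi(j)=-1$ otherwise. Apply the upper sign in (6) with $\phi=\chi(W+1)$ and the lower sign with $\phi=\chi(W)$. Take expectations and add.

In the first inequality, player $i$ contributes only when $\omega_i=0$. In the second, it contributes only when $\omega_i=1$. In both cases $\phi=\chi(1+\sum_{j\ne i}\omega_j)$, so the two contributions cancel. The terms in $f$ cancel too. What remains is $2\Pr(W=s)\le2\varepsilon$. ∎

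## V. Comparison of Arbitrary Learners Against Predictive RD

A learner that uses payoff levels may notice the charge in Theorem 1 and respond to it. Against predictive RD, the charge can be hidden until it is too late. Two added players start near the unstable equilibrium of a coordination game, and a discounted average of the learner's reward decides which way they leave it.

**Theorem 2.** *Let $L,L'$ be any rules, and let $G$ be a game in which $J_L^G-J_{L'}^G$ does not tend to zero. Suppose two additional opponents use predictive RD, possibly with different stable predictors. For every $\Lambda>0$, there is an open set of games $G'$, with these two players added, in which $\|G'\|\le\Lambda+2\|G\|$ and*
$$\limsup_T J_L^{G'}(T)\le-\Lambda+2\|G\|,\qquad \liminf_T J_{L'}^{G'}(T)\ge\Lambda-2\|G\| .$$
*Consequently, if all opponents use predictive RD, dominance in either sense implies $J_L^G-J_{L'}^G\to0$ in every game.*

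*Proof.* We use the Hardy–Littlewood Tauberian theorem [22, Sec. XIII.5]: if $g$ is bounded and measurable and $\kappa\int_0^\infty e^{-\kappa t}g\,dt\to0$ as $\kappa\downarrow0$, then $T^{-1}\int_0^Tg\,dt\to0$.

*Construction.* By this theorem, there are $\delta\in(0,1/4]$ and arbitrarily small $\kappa>0$ for which the two discounted mean rewards in $G$ differ by at least $8\delta\|G\|$. Let $C$ bound the $L^1$ norms of the two predictors. Fix such a $\kappa$ with
$$\theta:=4C\kappa\le\delta/16 .$$
Let $c$ be the midpoint of the discounted means, and put $\psi=\pm(u_0-c)/(2\|G\|)$, so that $|\psi|\le1$. Write $\psi(t)$ for its expectation at time $t$. Choose the sign so that, in $G$, the mean $\kappa\int_0^\infty e^{-\kappa t}\psi(t)\,dt$ is at least $2\delta$ under $L'$ and at most $-2\delta$ under $L$.

The added players choose $a_1,a_2\in\{-1,1\}$ and receive
$$\kappa a_1(a_2+\eta\psi),\qquad \kappa a_2(a_1+\eta\psi),$$
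where $\eta\in(0,1/8]$ will be small. The learner receives $u_0+\Lambda a_1$. The other payoffs are unchanged.

By (2), the mean action of added player $i$ is $\tanh w_i$, where $w_i=z_i+m_i$, $m_i=h_i*\dot z_i$, and
$$\dot z_1=\kappa(\tanh w_2+\eta\psi),\qquad \dot z_2=\kappa(\tanh w_1+\eta\psi).$$

*The two scores stay close.* Define
$$z=\frac{z_1+z_2}{2},\qquad z^*(t)=\sup_{s\le t}|z(s)|,\qquad m^*(t)=\sup_{s\le t}\max_i|m_i(s)| .$$
The derivative of $z_1-z_2$ has the opposite sign to $z_1-z_2$ whenever $|z_1-z_2|>2m^*$. Hence $|z_1-z_2|\le2m^*$ and $|w_i-z|\le2m^*$. Also $m^*\le C\kappa(z^*+2m^*+\eta)$. Since $C\kappa\le1/4$,
$$|w_i-z|\le\theta(z^*+\eta). \tag{7}$$

*Direction of escape.* Until $|z|$ first reaches $3\eta$, (7) gives $|w_i|\le4\eta$. Using $|\tanh w-w|\le|w|^3/3$, we obtain, for small $\eta$,
$$\dot z=\kappa(z+\eta\psi+\eta\zeta),\qquad |\zeta|\le4\theta+22\eta^2\le\delta/2 .$$
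During this time, the learner's payoff vector is perturbed by at most $4\Lambda\eta$.

Define $t_1$ by $\delta e^{\kappa t_1}=5$; it does not depend on $\eta$. For small $\eta$, continuous dependence keeps $\psi(t)$ within $\delta/2$ of its value in $G$, up to the earlier of $t_1$ and the exit time. Under $L'$, on this interval,
$$\frac{z(t)}{\eta}=e^{\kappa t}\,\kappa\int_0^te^{-\kappa s}(\psi+\zeta)\,ds\ge e^{\kappa t}\bigl(2\delta-e^{-\kappa t}-\delta\bigr)=\delta e^{\kappa t}-1 .$$
Thus $z$ exits through $+3\eta$ before $t_1$.

Whenever $z=z^*\ge3\eta$, (7) gives $w_i\ge2\eta$, and hence
$$\dot z\ge\kappa(\tanh2\eta-\eta)>0,$$
whatever the original players do. So $z$ keeps increasing to infinity. The $m_i$ are bounded, and therefore $z_1,z_2\to\infty$. Under $L$, the symmetric argument gives $z_1,z_2\to-\infty$.

*Openness.* Perturb every payoff by less than $\min\{\kappa/8,\|G\|\}$. Then $|\dot z_i|\le2\kappa$ and $|m_i|\le1$. In the region $z_1,z_2>2$,
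$$\dot z_i\ge\kappa(\tanh1-1/4)>\kappa/2 .$$
This region is therefore invariant, and in it the mean of $a_1$ tends to $1$. Likewise, in the region $z_1,z_2<-2$ it tends to $-1$.

The two unperturbed plays enter these open regions in finite time, and so do the plays of all sufficiently close games. The reward bounds follow. Taking $\Lambda>2\|G\|$ proves the last assertion. ∎

## VI. Performance Comparison in Two-Player Games

The preceding reversals add players. We now consider bimatrix games $(A,B)$ against a single RD opponent, so that
$$p(t)=A\,\sigma\bigl(B^\top X(t)\bigr).$$
There is no longer a pair of opponents to hold each other in place. The learner's own regret guarantee will do that instead.

### A. Programming a Replicator Opponent

**Lemma 2.** *Consider finitely many types $a$, each with an affine score $s_a:\mathbb R^n\to\mathbb R$ and a payoff vector $q_a\in\mathbb R^n$. For each $K\ge1$ there is an open set $\mathcal G_K$ of bimatrix games with the following property. For every play of the learner, there are functions $w_a(t)$ such that, with $Y=\sigma(Kw)$,*
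$$\Bigl\|p-\sum_aY_aq_a\Bigr\|_\infty\le\frac1K,\quad |w_a(0)-s_a(0)|\le\frac1K,\quad \Bigl|\dot w_a-\frac{d}{dt}s_a(X)\Bigr|\le\frac1K. \tag{8}$$
*If a type's score trails another's by at least $\mu(1+t)$ and $K\mu\ge2$, then its weight at time $t$ is at most $e^{2-K\mu}$.*

*Proof.* Write $s_a(X)=b_a^\top X+\beta_a$. Common shifts do not affect $\sigma$, so we may assume $\beta_a\ge0$. Give the opponent $\lceil e^{K\beta_a}\rceil$ actions of type $a$. Require their columns in $A$ to be at distance less than $1/K$ from $q_a$, and their columns in $B$ at distance less than $1$ from $Kb_a$, in the maximum norm. Put
$$w_a=\frac1K\ln\sum_{j\text{ of type }a}\exp\bigl((B^\top X)_j\bigr).$$
Then $Y_a$ is the probability of type $a$. Rounding changes $Kw_a(0)$ by at most $\ln2$, and $K\dot w_a$ is a convex combination of the numbers $(B^\top x)_j$ of that type. This proves (8). Integration gives $|w_a-s_a(X)|\le(1+t)/K$, which gives the last claim. ∎

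Since $t=\mathbf 1^\top X$, scores can contain a clock. Fix $\tau>0$. We attach an index $l\in\{0,\dots,H\}$ to every type and add to its score
$$c_l(t)=2l\tau t-(l\tau)^2=t^2-(t-l\tau)^2 .$$
On $[l\tau,(l+1)\tau]$, with $l<H$, all indices other than $l,l+1$ trail by at least $3\tau^2/4$. For $t\ge H\tau$, all indices other than $H$ trail by at least $\tau^2+2\tau(t-H\tau)$. By Lemma 2, the total weight of these trailing indices tends to zero as $K\to\infty$, uniformly in time.

### B. Arbitrary Rankings of Finite-Regret Rules

**Theorem 3.** *Let $L_1,\dots,L_r$, $r\ge2$, have finite regret. Suppose some continuous signal $\hat p$ gives pairwise distinct cumulative plays $X^1(t_0),\dots,X^r(t_0)$ at some time $t_0$. For all $v_1,\dots,v_r\in\mathbb R$ and $\varepsilon>0$, there is an open set of bimatrix games in which, against RD,*
$$\limsup_{T\to\infty}|J_{L_k}^G(T)-v_k|\le\varepsilon,\qquad k=1,\dots,r .$$

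*Proof.* The opponent first presents $\hat p$. It then identifies the rule from $X$ and plays a constant-sum subgame that keeps the learner near the ray through $X^k(t_0)$.

*Construction.* Let $\alpha$ bound all the regrets. Put
$$\xi_k=\frac{X^k(t_0)}{t_0},\qquad \delta=\min_{k\ne k'}\|\xi_k-\xi_{k'}\|_2,\qquad \rho=\frac{\delta}{8n},$$
$$P=1+\max_{[0,t_0]}\|\hat p\|_\infty,\qquad M=\frac{8(\alpha+2Pt_0+2)}{\rho t_0}.$$
Let $\tau=t_0/N$ for an integer $N$, and let $t_1=t_0+\tau$. Use types $(l,k,i)$ with $0\le l\le N+1$, $k\le r$ and $i\le n$. Their scores are
$$c_l(t)+\ell_k(X)+X_i-\xi_{k,i}t,\qquad \ell_k(X)=\frac4{\delta^2}\bigl(2\xi_k^\top X-\|\xi_k\|_2^2\,t\bigr).$$
The payoff vector is $\hat p(l\tau)$ if $l\le N$. If $l=N+1$, it is
$$v_k\mathbf 1-M(e_i-\xi_{k,i}\mathbf 1).$$
These vectors are bounded independently of $N$.

Let the learner use $L_k$, and set
$$D(t)=\max_i\bigl(X_i(t)-\xi_{k,i}t\bigr)\ge0 .$$
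For large $N$ and then large $K$, the signal on $[0,t_0]$ is as close to $\hat p$ as we wish. By (1), and since $D$ is $1$-Lipschitz, we can arrange for every $k$ that
$$D(t_1)\le\rho t_0/8,\qquad \int_0^{t_1}\|p\|_\infty\,dt\le Pt_0+1. \tag{9}$$
Fix such an $N$. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly in time and over $\mathcal G_K$.

*The opponent stays with label $k$.* Suppose $D(s)\le\rho s$ on $[t_1,t]$. The coordinates of $X-\xi_ks$ sum to zero, so $\|X/s-\xi_k\|_2\le2n\rho=\delta/4$. For $k'\ne k$,
$$\ell_k-\ell_{k'}=\frac{4s}{\delta^2}\bigl(\|X/s-\xi_{k'}\|_2^2-\|X/s-\xi_k\|_2^2\bigr)\ge2s .$$
Since $X_i-\xi_{k',i}s\le s$ and $D\ge0$, every type with label $k'$ trails by at least $s$. Thus the types $(N+1,k,i)$ carry weight $1-o(1)$ on $[t_1,t]$.

*The learner stays near its ray.* Define $g=\sum_iY_{(N+1,k,i)}(x_i-\xi_{k,i})$. By (8),
$$p^\top x=v_k-Mg+o(1),\qquad p^\top\xi_k=v_k+o(1). \tag{10}$$
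The function $K^{-1}\operatorname{lse}(Kw)-c_{N+1}(s)-\ell_k(X)$ equals $D(s)+o(1)s$, and its derivative is $g+o(1)$. Hence
$$\int_{t_1}^tg\,ds=D(t)-D(t_1)+o(1)t. \tag{11}$$
The regret bound against $\xi_k$, with (9) and (10), gives
$$M\int_{t_1}^tg\,ds\le\alpha+2Pt_0+2+o(1)t .$$
Consequently,
$$0\le D(t)\le\rho t_0/4+o(1)t. \tag{12}$$

For large $K$, the right side is at most $\rho t/2$. There can therefore be no first time after $t_1$ at which $D(t)=\rho t$, and (10)–(12) hold forever. They give $\limsup_T|J_{L_k}^G(T)-v_k|=o(1)$. ∎

The separation hypothesis holds for any two distinct rules. It also holds for RD together with any finite set of anticipatory RDs having distinct parameters. Indeed, on the signal $e_1$, their cumulative plays are distinct analytic functions of time. The rules compared in [1] can thus be placed in any order.

### C. Challengers That Have Only No Regret

A rule with no regret may take arbitrarily long to react, so the preceding proof does not control it. We use the Baire category theorem to find an initial signal after which its guarantee becomes uniform.

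**Theorem 4.** *Let $L$ have finite regret, and let $L'\ne L$ have no regret. For all $v,v'\in\mathbb R$ and $\varepsilon>0$, there is an open set of bimatrix games in which, against RD,*
$$\limsup_T|J_L^G(T)-v|\le\varepsilon,\qquad \limsup_T|J_{L'}^G(T)-v'|\le\varepsilon .$$

*Proof.* It suffices to obtain the bound $5\varepsilon$ for $\varepsilon\le1/16$. Primes denote trajectories of $L'$.

Some continuous signal gives $X_j(t_0)>X'_j(t_0)$ for some $j$ and $t_0$. Put $S=t-X_j$, a nondecreasing function of time, and define $S'$ likewise. Choose $c\in(0,t_0)$ and $d>0$ such that
$$S(t_0)<c-d,\qquad S'(t_0)>c+d. \tag{13}$$
Let $P>|v'|+1$ bound this signal on $[0,t_0]$.

*A locking signal for $L'$.* The continuous signals bounded by $P$ form a complete metric space under locally uniform convergence. Those satisfying (13) form a nonempty open subset. For integers $T_0$, the sets
$$\{p:\ R'_T\le\varepsilon T\text{ for all }T\ge T_0\}$$
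are closed by (1), and they cover the space. By Baire's theorem, one of them contains a nonempty open set on which (13) holds.

Choose $\hat p$ in this open set with $\sup\|\hat p\|_\infty<P$. Membership is preserved by changes at sufficiently late times. So we may fix $i\ne j$ and assume that
$$\hat p(t)=v'\mathbf 1-(\mathbf 1-e_i)\qquad\text{for }t\ge T_1,$$
where $T_1>\max\{T_0,t_0\}$. For all small $\eta\le\varepsilon$, every continuous signal within $\eta$ of $\hat p$ on $[0,t]$ extends to a member of the open set.

For such a signal and $t\ge T_1$, the regret bound against $e_i$ gives
$$\int_{T_1}^t(1-x'_i)\,ds\le3\varepsilon t+2PT_1 .$$
Hence
$$X'_i(t)\ge(1-4\varepsilon)t\qquad\text{for }t\ge T_2:=(2P+1)T_1/\varepsilon. \tag{14}$$
Define
$$\kappa=\min\{1/4,\ d/(2T_2)\},\qquad \ell(X)=c+\kappa t-(t-X_j).$$
Using (13), monotonicity of $S'$, and $S'\ge X'_i$, we find
$$\ell(X')\le-d/2\ \text{ if }t_0\le t\le T_2,\qquad \ell(X')\le-t/4\ \text{ if }t\ge T_2. \tag{15}$$
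Decrease $\eta$ so that also $\eta\le\kappa/4$.

*A locking signal for $L$.* Let $\alpha$ bound its regret, and put
$$M=\max\{1,\ 4(\alpha+2Pt_0+1)/d\},\qquad q=v\mathbf 1-M(\mathbf 1-e_j).$$
Let $P_1=P+|v|+M+1$ and $\tau\le\min\{d/4,\ 1/(2P_1)\}$.

Suppose that, up to time $t$, the signal is within $\eta$ of $\hat p$ before $t_0$, bounded by $P_1$ on $[t_0,t_0+\tau]$, and within $\eta$ of $q$ afterwards. For $t\ge t_0+\tau$, the regret bound against $e_j$ gives
$$M\bigl(S(t)-S(t_0+\tau)\bigr)\le\alpha+2Pt_0+1+2\eta t. \tag{16}$$
Since $S$ grows by at most $d/4$ on $[t_0,t_0+\tau]$, it follows that
$$\ell(X)\ge d/2+\kappa t/2\qquad(t\ge t_0). \tag{17}$$

*One game that supplies both signals.* Take $\tau=t_0/N$ and $H\tau\ge T_1$. Use types $(l,\pm)$, $0\le l\le H$, with scores $c_l(t)\pm\ell(X)$. Type $(l,+)$ pays $q$ if $l>N$. Every other type pays $\hat p(l\tau)$.

Choose $\mu>0$ so that the margins in (15) and (17) are at least $2\mu(1+t)$. Take $N$ large and then $K$ large. Before $t_0$, the sign does not affect the payoff vectors of the relevant types, so both rules see a signal within $\eta$ of $\hat p$.

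After $t_0$, as long as $\ell(X)\ge\mu(1+t)$, Lemma 2 gives $L$ a signal of the kind assumed in (17). As long as $\ell(X')\le-\mu(1+t)$, it gives $L'$ a signal within $\eta$ of $\hat p$. In each case the margin is then at least $2\mu(1+t)$, so it never falls to $\mu(1+t)$.

Thus (14) and (16) hold at all large times. The limiting average rewards are within $5\varepsilon$ of $v'$ and within $3\eta$ of $v$, respectively. ∎

In particular, no other no-regret rule dominates RD against one RD opponent. This holds under either definition of dominance, even if a measure-zero set of games of each size is ignored.

## VII. A Free Lunch Against Restarting Opponents

Theorem 1 restricts the learners, and Theorem 2 restricts the opponents. Some restriction is necessary.

Divide time into stages $k=1,2,\dots$, where stage $k$ consists of $k+2$ epochs of length $k$. *Restarted RD* resets its scores to zero at the start of each epoch. There are $O(T^{2/3})$ epochs before time $T$, so it has no regret.

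**Proposition 2.** *If all opponents use restarted RD, there is a no-regret rule with a free lunch over restarted RD.*

*Proof.* In stage $k$, play RD with rate $1$ in the first epoch and with rate $1/2$ in the second, restarting each time. Let $d_k$ be the second epoch's average reward minus the first's. In the $i$-th remaining epoch, restart both rules and play a convex combination of their outputs, with weight
$$\min\bigl\{1,\ \max\{0,\ kd_k-i+1\}\bigr\}$$
on the slower one. This rule satisfies (1). Its regret is at most $2\ln n$ per epoch, so it has no regret.

All players restart together. In any game, an epoch with weight $0$ therefore yields exactly the reward of restarted RD. An epoch with weight $1$ yields $kd_k$ more, and apart from the test it occurs only when $d_k>0$. At most one epoch per stage has a fractional weight.

Losses can thus occur only in two epochs per stage and in the final unfinished epoch. Through stage $k$, they total $O(k^2)$, while the elapsed time has order $k^3$. This proves dominance.

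In Example 1 with $\beta=3/4$, we have $d_k\to1$. The average reward of the new rule tends to $1$, and that of restarted RD tends to $0$. ∎

The new rule compares payoff levels across epochs, and the opponents forget its experiments. Corollary 1 shows that no shift-invariant rule could take its place.

## VIII. Conclusion and Future Work

The free lunch of [1] does not carry over to games for the class of dynamics in which it was found. Among shift-invariant rules, every long-run gain in one game is matched by a loss in a larger game, whatever no-regret rules the opponents use. Against predictive RD, using payoff levels does not help. Against one RD opponent, every finite-regret rule is incomparable with every other no-regret rule. A free lunch reappears when the learner uses payoff levels and the opponents restart.

The constructions use many players, many actions or large payoffs. It remains open whether a free lunch can exist when the size of the game and all payoff magnitudes are bounded in advance. It would also be useful to characterize the opponents for which the two-player conclusions of Theorems 3 and 4 hold.
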